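# Sparsistency and Oracle Properties of Group Factorized Interaction Models with Many Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Group Factorized High order Interactions Model (Group FHIM), in which the interaction matrix is built from $K$ group-sparse rank-one factors. The known oracle theorem for this model keeps the dimension fixed, assumes sparsistency, and needs a Fisher information condition that fails whenever $K\ge2$. We construct a polynomial-time estimator for which sparsistency and oracle normality can both be proved. The number of factors is unknown and may grow, their supports may overlap or coincide, and the number of features may be exponential in a power of the sample size $n$. With $G\ge n$ groups of size $d$, all supports are recovered once the squared signal is at least a constant times $(h+\sqrt{dh})/n$, where $h\asymp K+\log G$. This is minimax optimal whenever $K=O(d+\log G)$. The main tool is a recursive spectral decoder, applied to a complex combination of two real estimators.

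## 1 Introduction

Purushotham, Min, Kuo and Gerstein [17] introduced Group FHIM to find which groups of features interact. The answer is read from the supports of the factors, so these supports must be recovered correctly. Theorems 5.1 and 5.2 of [17] give a root-$n$ consistent local minimizer of a penalized likelihood. They show that it has the oracle normal limit, *provided* that its zero blocks are correct. Proving this proviso, called sparsistency, is left open there, as is the case of growing dimension.

There is a further difficulty. Rotating the factors leaves the likelihood unchanged, so the positive definite Fisher information assumed in [17] is available only for a single factor. With several factors, an estimator must also find the rotation that makes them sparse.

This paper makes three contributions.

1. We recover $K$ and all supports in polynomial time, with no restriction on how the supports intersect (Theorem 5.1).
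2. We compute a local minimizer of the weighted Group FHIM objective and prove its oracle normality, even when the oracle information is singular (Theorem 5.2).
3. We show that our signal condition is optimal up to a constant independent of $K$, when $K=O(d+\log G)$ (Theorem 5.3).

## 2 Related Work

The oracle results for Group FHIM [17] and its ungrouped predecessor [18] follow the regular likelihood theory of [5, 7], which needs a nonsingular information matrix.

Rotational ambiguity has been studied mainly in factor analysis. Poignard and Terada [16] prove sparsistency for a minimizer of a nonconvex criterion. They fix the number of factors, take the dimension smaller than $n$, and require a triangular submatrix of loadings. Bing et al. [2] estimate the number of factors, but require variables that load on a single factor.

Our identifiability condition comes from Gaynanova and Li [8]. They prove that the block pattern of a multi-view factorization is unique when the nonzero loadings in each block are linearly independent, and they select the pattern by cross-validation. Recent work treats estimation under a specified block structure [6] and tests for joint and individual components [14]. We know of no published exact recovery theorem at the minimax signal strength for a growing number of arbitrarily overlapping factors. For group selection without factors, see [4].

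Several of our tools are borrowed. The debiasing program adapts [12]. The commutator in Section 4 uses the displacement rank idea [13], and the halving search is related to partial identification [20]. Imaginary noise is used to cancel bias in measurement error models [15], and we analyze it with conformal martingales [9]. Gradient descent modulo rotations follows [19], and the lower bound uses the mixture method [11].

Section 3 fixes the model, Section 4 gives the estimator, Section 5 states its properties, and Section 6 concludes. The longer proofs are in the Supplementary Materials.

## 3 Notations and Problem Formulation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ for the operator, Frobenius and entrywise maximum norms. The sub-exponential norm is $\|\cdot\|_{\psi_1}$. The map $\mathrm{OD}$ sets the diagonal of a matrix to zero. The transpose $M^T$ never includes complex conjugation.

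The $p$ features are partitioned into $G$ groups of sizes $d_g\le d$. We observe $n$ independent copies of $(X,y)$. Given $X$, the response has density $\exp(y\eta-b(\eta))$ with respect to a fixed measure, where
$$\eta=\beta_0+\beta^TX+X^TW_{OD}X,\qquad W_{OD}=\mathrm{OD}(AA^T),\qquad A=[a_1,\dots,a_K].$$
We assume $K\ge1$, $0<b''\le1$ and $|b'''|\le b''$. Logistic regression and unit-variance Gaussian regression are examples.

For $\theta=(\beta_0,\beta,A)$, put
$$w=\varphi(\theta)=\big(\beta_0,\beta,(\sqrt2\,W_{OD,ij})_{i<j}\big),\qquad Z=\big(1,X,(\sqrt2X_iX_j)_{i<j}\big).$$
Then $\eta=\langle Z,w\rangle$. The subscript $-0$ drops the intercept. Let $\mathcal L(w)$ be the average negative log-likelihood. The weighted Group FHIM objective is
$$Q_n(\theta)=\mathcal L(\varphi(\theta))+\sum_g\lambda_g|\beta_g|+\sum_{k,g}\lambda_{kg}|a_{kg}|.\tag{3.1}$$

The true parameter is $\theta^*$, with corresponding $w^*$ and $\eta^*$. From now on $\beta$, $A$ and $W_{OD}$ denote true values.

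The *support* of factor $k$ is $T_k=\{g:a_{kg}\ne0\}$, and the *pattern* is the multiset $\{T_1,\dots,T_K\}$. Let $A_g$ consist of the rows of $A$ in group $g$. Let $P_g$ be the projection of $\mathbb R^K$ onto the coordinates $\{k:g\in T_k\}$, and let $r_g$ be its rank.

A group is *active* if $\beta_g\ne0$ or $A_g\ne0$. Let $m\ge d$ bound the number of features in active groups, and put
$$\ell=\log(np),\qquad h=K+\ell .$$

**Remark.** Condition (R2) of [17] asks for a positive definite Fisher information in $\theta$. For skew-symmetric $S$, the likelihood is constant along $Ae^{tS}$. If $K\ge2$ and $A\ne0$, some $AS$ is nonzero and gives a null direction. If $A=0$, the score in $A$ vanishes. Thus (R2) fails at every parameter with $K\ge2$.

## 4 Estimating Group FHIM

Suppose we knew $AO$ for an unknown orthogonal $O$. If the nonzero columns of $A_g$ are independent, the projection onto the row space of $A_gO$ is $O^TP_gO$. These projections commute, and their joint eigenvalues give the pattern. We estimate and decode them using three operations.

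**Compression.** For real matrices of the same shape, $Y_1\rhd Y_2$ is the orthogonal projection of $Y_2$ onto the column space of $Y_1$.

**Diagonal completion.** Fix a diagonal matrix $D$ with entries in $[-1,1]$, for example by drawing them uniformly before seeing the data. The commutator $[D,V]=DV-VD$ ignores the diagonal of $V$. For a real or complex symmetric $V$ with zero diagonal, let $\Pi(V)$ be the spectral projection of $[D,V]$ for its $2K$ eigenvalues of largest modulus. Put
$$\Psi(V)=V+\operatorname{diag}\left(\frac{(\Pi(V)V)_{ii}}{1-\Pi(V)_{ii}}\right).$$
Let $\Psi_K(V)$ be the spectral part of $\Psi(V)$ for its $K$ eigenvalues of largest modulus. A *factor of $V$* is a matrix $A'$ with $K$ columns and $A'A'^T=\Psi_K(V)$.

**Rounding.** $\mathcal R(M)$ is the spectral projection of $M$ for its eigenvalues with real part above $1/2$.

### 4.1 The Algorithm

Split the data into folds $0,\dots,4$ of size $n_0=\lfloor n/5\rfloor$. The only tuning parameter is a threshold $\nu$.

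**Algorithm 1: Selection and Refitting**

1. *Pilot.* On fold 0, let $\tilde w$ minimize $\mathcal L(w)+\ell n^{-1/2}\|w_{-0}\|_1$, and let $\tilde W$ be its interaction matrix. Let $\tilde U$ hold the left singular vectors of $[D,\tilde W]$ with singular values above $n^{-1/4}$. Use half their number as $K$.

2. *Debiasing.* On each fold $j=1,2$, minimize $\mu$ over $\mu$, vectors $\Gamma_i$ and a symmetric matrix $\Xi$, subject to
$$\Big\|\frac1{n_0}\sum_ib''(\langle Z_i,\tilde w\rangle)\Gamma_iZ_i^T-[0\,|\,I]\Big\|_{\max}\le\mu\sqrt{\ell/n},\qquad\max_i\|\Gamma_i\|_\infty\le\mu\ell,$$
$$\frac1{n_0}\sum_i\Gamma_i\Gamma_i^T\preceq\mu I+\Xi,\qquad\|\Xi\|_{\max}\le\mu\sqrt{\ell/n}.$$
Let $\beta^{(j)}$ and $V_j$ be the main effects and interaction matrix of $\tilde w_{-0}+n_0^{-1}\sum_i\Gamma_i\,(y_i-b'(\langle Z_i,\tilde w\rangle))$.

3. *Screening.* Select $g$ as a main effect group if $|\beta^{(1)}_g\rhd\beta_g^{(2)}|>\nu$. Select it as an interaction group if $\|(V_1\tilde U)_g\rhd(V_2\tilde U)_g\|>\nu$. From here on, restrict $D$ and all interaction matrices to the interaction groups.

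4. *Ranks.* Let $A^{(j)}$ be a real factor of $V_j$. Retain the singular values of $A_g^{(1)}\rhd A_g^{(2)}$ above $\nu/\|A^{(2)}\|$. Let the rows of $N_g$ be the corresponding left singular vectors, and let $\tilde P_g$ project onto the right ones.

5. *Complex combination.* On each of folds 3 and 4, fit the unfactorized model on all selected features by maximum likelihood. Call the restricted interaction matrices $V_3,V_4$, and put
$$V_c=\tfrac{1+\mathrm i}2V_3+\tfrac{1-\mathrm i}2V_4 .$$
Take a factor $A^c$ of $V_c$. Set $Y_g=N_gA^c_g$ and $\hat P_g=Y_g^T(Y_gY_g^T)^{-1}Y_g$.

6. *Decoding.* Obtain the pattern from Algorithm 2.

7. *Refitting.* For each distinct support $T$, of multiplicity $k$, let $U_T$ hold the bottom $k$ eigenvectors of $\sum_{g\in T}(I-\tilde P_g)+\sum_{g\notin T}\tilde P_g$. Start these $k$ factors at $A^{(2)}U_T$, and start $(\beta_0,\beta)$ at the pilot. Fix all unselected blocks at zero. Run gradient descent with step $1/n$ on the full-sample loss $\mathcal L\circ\varphi$.

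**Algorithm 2: Minority Descent**

Repeat the following pass until $K$ supports are listed.

1. Let $\mathcal C$ be the family of all sets of interaction groups, and let $Q=I_K$.
2. For each $g$ compute $n_g=\operatorname{rank}\mathcal R(Q\hat P_gQ)$. If $n_g\le\frac12\operatorname{rank}Q$, the *minority side* of $g$ is $\{T\in\mathcal C:g\in T\}$, with count $n_g$ and matrix $\hat B_g=\hat P_g$. Otherwise it is $\{T\in\mathcal C:g\notin T\}$, with count $\operatorname{rank}Q-n_g$ and matrix $\hat B_g=I-\hat P_g$.
3. If the count of some minority side exceeds the number of listed supports in it, take the first such $g$. Replace $\mathcal C$ by that side and $Q$ by $\mathcal R(Q\hat B_gQ)$, and return to line 2.
4. Otherwise list $T=\{g:n_g>\frac12\operatorname{rank}Q\}$. Its multiplicity is $\operatorname{rank}Q$ minus the number of supports already listed in $\mathcal C$.

The family $\mathcal C$ is stored through its defining conditions. We return zero if an operation is undefined, or if the decoder exceeds $K$ passes or $\log_2K$ moves in one pass. Steps 1–6 use five convex programs and polynomially many matrix decompositions, which we treat as exact.

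## 5 Theoretical Properties

**Problem Setup:** Let $\mathcal I=E[b''(\eta^*)ZZ^T]$ and $\|v\|_{\mathcal I}^2=v^T\mathcal Iv$. Everything may vary with $n$ except a constant $L\ge1$.

**(A1)** Each coordinate of $Z$ has $\psi_1$ norm at most $L$, and $\|\langle Z,v\rangle\|_{\psi_1}+|v_{-0}|\le L\|v\|_{\mathcal I}$ for all $v$.

**(A2)** After deleting any one row, $[A,DA]$ has $2K$ singular values that are at least $\sigma$. Here $\|A\|\le L\sigma$ and $1/(Lm)\le\sigma^2\le L$.

**(A3)** Each nonzero $A_g$ has rank $r_g$, and its nonzero singular values are at least $\tau>0$.

**(A4)** $m\ell=o(n^{1/6})$.

Note that $K\le m$ and $\tau\le L\sigma$. The *signal strength* is
$$s=\min\Big\{\sigma\tau,\ \min_{g:\beta_g\ne0}|\beta_g|\Big\}.$$

**Remark.** For a fixed model, (A1) holds if $X$ is sub-Gaussian and $E[ZZ^T]$ is nonsingular. In growing dimension, with $b$ fixed, it holds for centered Gaussian $X$ with bounded variances, covariance $\Sigma\succeq cI$, and bounded $E\eta^{*2}$. Indeed, $f=\langle Z,v\rangle$ then satisfies $\|f\|_{\psi_1}^2\le CEf^2$ by hypercontractivity, and $\operatorname{Var}f\ge c'|v_{-0}|^2$. Cauchy–Schwarz gives $E[f^2;|\eta^*|\le R]\ge Ef^2/2$ for a large constant $R$.

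**Remark.** (A2) is a quantitative form of the Anderson–Rubin condition [1]: after deleting any row, $A$ contains two disjoint invertible $K\times K$ submatrices. Setting $D$ to $0$ on one and $1$ on the other shows that a minor of $[A,DA]$ is a nonzero polynomial in $D$. So for fixed $A$ this condition gives (A2) for almost every $D$, with constants that depend on $D$.

### 5.1 Asymptotic Oracle Properties when $p$ and $K$ May Grow

**Theorem 5.1 (Sparsistency).** *Assume (A1)–(A4). There are constants $C_0,C_1$, depending only on $L$, with the following property. If*
$$\nu\ge C_0\sqrt{h/n},\qquad s^2\ge C_1\big(\nu^2+\nu\sqrt{d/n}\big),\tag{5.1}$$
*then with probability tending to one, Steps 1–6 return the true $K$, the true main effect groups and the true pattern.*

**Remark.** For the smallest allowed $\nu$, it suffices that $ns^2\ge C(h+\sqrt{dh})$. When $d\gg h$, this is far below the order $d$ needed to estimate a block accurately.

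Let $\Theta_{\mathcal A}$ be the space of parameters that vanish on the true zero blocks. Let $\mathcal I_{\mathcal A}$ be the Fisher information of this oracle model at $\theta^*$. Factors with equal supports can still be rotated, so define
$$\mathcal H=\{O\text{ orthogonal}:O_{kl}=0\text{ if }T_k\ne T_l\},$$
$$\mathcal N=\{(0,0,AS):S^T=-S,\ S_{kl}=0\text{ if }T_k\ne T_l\}.$$
The group $\mathcal H$ acts on the factor matrix from the right. We take $\mathcal N^\perp$ inside $\Theta_{\mathcal A}$.

**Theorem 5.2 (Oracle property).** *Assume also that $m^8\ell=o(\tau^3\sqrt n)$. Then $\ker\mathcal I_{\mathcal A}=\mathcal N$. With probability tending to one, Step 7 converges to a local minimizer of (3.1), with weights $0$ on the selected blocks and $1$ on the others. It reaches accuracy $\epsilon$ in $O(n^2\log(n/\epsilon))$ iterations.*

*Label the output factors by their supports, and let $\hat\theta$ be the point of the output's $\mathcal H$-orbit nearest to $\theta^*$. Then $P(\hat\theta\in\Theta_{\mathcal A})\to1$. For any deterministic nonzero $c_n\in\mathcal N^\perp$,*
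$$\frac{\sqrt n\,c_n^T(\hat\theta-\theta^*)}{(c_n^T\mathcal I_{\mathcal A}^+c_n)^{1/2}}\to_dN(0,1),$$
*where $+$ denotes the pseudoinverse.*

**Remark.** If the supports are distinct, $\mathcal H$ consists of sign changes and $\mathcal I_{\mathcal A}$ is invertible. For a fixed model, take $\nu=n^{-1/2}\log n$. All rate conditions then hold, and $\sqrt n(\hat\theta-\theta^*)\to_dN(0,\mathcal I_{\mathcal A}^{-1})$ on $\Theta_{\mathcal A}$. This is the conclusion of [17, Theorem 5.2], now for any $K$ and with sparsistency proved.

**Remark.** Every fixed $A$ allowed by (R2) satisfies (A2) and (A3) when $D$ has distinct entries, because (R2) forces one factor with at least three nonzero entries.

More generally, fix any pattern of nonempty supports with $d_g\ge2r_g+1$ whenever $r_g>0$. Then almost every choice of loadings and of $D$ satisfies both conditions. This is clear for (A3). For (A2), assign each factor to one of its groups. After any row deletion each factor can be given two rows of its own, so both Anderson–Rubin minors are nonzero polynomials in the loadings.

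### 5.2 Optimality of the Signal Condition

**Theorem 5.3.** *Consider logistic regression with $X\sim N(0,I)$ and $G\ge n$ groups of size $d$. Let $\theta^*$ satisfy (A1)–(A4), and let $k\ge1$ of its factors share a support. Define $s_0$ by*
$$ns_0^2=\frac1{6L^2}\Big(\log G+\sqrt{d(k+\log G)}\Big).$$
*There is a finite family of parameters, each with one more nonzero block than $\theta^*$ and with signal strength $\min(s,s_0)$, that satisfy (A1)–(A4) with a constant depending only on $L$. For every estimator of the pattern, the error probability at $\theta^*$ plus the largest error probability over this family is at least $1-o(1)$.*

**Remark.** Take $\beta_0=0$, $\beta=0$, and factors equal to $K^{-1/4}$ on disjoint triples of features whose entries of $D$ are separated by a constant. Then $L$ is absolute. For a typical $D$, a constant fraction of $\min(K,d)$ factors can be given the same support. So Theorems 5.1 and 5.3 match up to a constant whenever $K=O(d+\log G)$.

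At this signal strength, we estimate each $P_g$ only to within a small constant in operator norm. The next statement shows that no decoder can succeed for large $K$ from that guarantee alone.

**Proposition 5.4.** *Let $t\ge2$ and $K=2^{t-1}$. There are two families $(P_g)_{g\le t}$ and $(P_g')_{g\le t}$, each of commuting orthogonal projections on $\mathbb R^K$, that share no joint eigenvalue and satisfy $\|P_g-P'_g\|\le t^{-1/2}$.*

*Proof.* We use the signed hypercube matrix of [10]. On basis vectors indexed by $T\subset\{1,\dots,t\}$, put $\gamma_ge_T=(-1)^{|T\cap\{1,\dots,g-1\}|}e_{T\triangle\{g\}}$. These are anticommuting symmetric involutions. Hence $H=t^{-1/2}\sum_g\gamma_g$ is a symmetric involution that exchanges the spans of the even and the odd sets.

The projection $E_g$ onto $\operatorname{span}\{e_T:g\in T\}$ commutes with $\gamma_{g'}$ for $g'\ne g$, and $\|[\gamma_g,E_g]\|=1$. Thus $\|HE_gH-E_g\|=t^{-1/2}$. Restrict $(E_g)$ and $(HE_gH)$ to the span of the even sets. Their joint eigenvalues are the indicators of the even and the odd sets, respectively. ∎

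**Remark.** Step 5 avoids this obstacle by using the randomness of the error. The error of $V_c$ is nearly a circular complex Gaussian, so holomorphic operations create no bias. The decoder's error then decreases as the rank of $Q$ halves.

## 6 Conclusions

We have proved sparsistency and the oracle property for Group FHIM in growing dimension, with an unknown and growing number of factors. For the models of Section 3, this answers both theoretical questions raised in [17].

Our conditions on the likelihood and the design are more specific than those of [17]. We do not analyze its greedy algorithm, the hinge loss, or groups that share features. The powers of $m$ and $\ell$ in our sample size conditions are not optimized. The optimal signal strength for $K\gg d+\log G$ remains open.

## Supplementary Materials

The constants $c,C$ depend only on $L$. We write "whp" for "with probability tending to one" and $\partial$ for a derivative. We choose $C_0\ge1$ large first, and then $C_1\ge1$.

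### S.1 Preliminary Lemmas

The residual $\varepsilon=y-b'(\eta^*)$ satisfies $E(e^{t\varepsilon}\mid X)\le e^{t^2/2}$. Also
$$e^{-|x|}\le b''(\eta+x)/b''(\eta)\le e^{|x|}.\tag{S.1}$$

We use two standard concentration facts. First, any $(np)^{O(1)}$ variables of bounded $\psi_1$ norm are all at most $C\ell$ in modulus whp. Second, any $(np)^{O(1)}$ sample averages of products of two such variables are all within $C\sqrt{\ell/n}$ of their means whp. The second follows from truncation at $C\ell^2$ and Bernstein's inequality, since $\ell^5=o(n)$.

Since $v_0=\langle Z,v\rangle-\langle Z_{-0},v_{-0}\rangle$, (A1) gives
$$|v_0|\le C(\|v\|_{\mathcal I}+\|v_{-0}\|_1).\tag{S.2}$$

**Lemma S.1.** *Whp, $\Delta=\tilde w-w^*$ satisfies $\|\Delta\|_{\mathcal I}\le Cm\ell/\sqrt n$ and $\|\Delta\|_1\le Cm^2\ell/\sqrt n$.*

*Proof.* Put $\lambda=\ell/\sqrt n$ and $\mu_0=C\sqrt{\ell/n}=o(\lambda)$. Whp all entries of $\nabla\mathcal L(w^*)$ and $\nabla^2\mathcal L(w^*)-\mathcal I$ are at most $\mu_0$ in modulus.

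Take any $v$ with $\|v\|_1\le c/\ell$ such that the pilot objective at $w^*+v$ is at most its value at $w^*$. The vector $w^*_{-0}$ has at most $m^2$ nonzero entries, so (S.1) gives
$$\tfrac16\big(\|v\|_{\mathcal I}^2-\mu_0\|v\|_1^2\big)\le\mu_0\|v\|_1+2\lambda m|v_{-0}|-\lambda\|v_{-0}\|_1 .$$
By (A1) and (S.2), $\|v\|_{\mathcal I}^2+\lambda\|v_{-0}\|_1\le C\lambda m\|v\|_{\mathcal I}$. Hence $\|v\|_{\mathcal I}\le Cm\lambda$ and $\|v\|_1\le Cm^2\lambda=o(1/\ell)$. The sublevel set is convex and contains $v=0$, so it lies entirely in the ball $\|v\|_1\le c/\ell$. ∎

**Lemma S.2.** *Whp the following holds conditionally on fold 0 and the features of folds 1 and 2. The errors of the two estimators in Step 2 are independent. Each has the form $e'+e''$ such that, uniformly over $|v|\le1$ with $\|v\|_1\le Cm$, the variable $\langle v,e'\rangle$ is centered sub-Gaussian with variance proxy $C/n$, and $|\langle v,e''\rangle|\le n^{-1/2}$.*

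*Proof.* Given fold 0, let $\tilde{\mathcal I}=E[b''(\langle Z,\tilde w\rangle)ZZ^T]$. By (A1),
$$|v^T(\tilde{\mathcal I}-\mathcal I)v|\le E|\langle Z,\Delta\rangle|\langle Z,v\rangle^2\le C\|\Delta\|_{\mathcal I}\|v\|^2_{\mathcal I},$$
so $\tilde{\mathcal I}\succeq\mathcal I/2$. If $v_0=0$ and $x=\tilde{\mathcal I}^{-1}v$, then $\|x\|_{\mathcal I}^2\le2\langle x,v\rangle\le2L\|x\|_{\mathcal I}|v|$.

Therefore $\Gamma_i=(\tilde{\mathcal I}^{-1}Z_i)_{-0}$ has bounded $\psi_1$ norm in every unit direction. By the concentration facts, it is feasible whp with $\mu\le C$ and $\Xi=n_0^{-1}\sum_i\Gamma_i\Gamma_i^T-E\Gamma\Gamma^T$. So the optimal value is at most $C$.

For the optimal $\Gamma_i$, put $e'=n_0^{-1}\sum_i\Gamma_i\varepsilon_i$. The program does not use the responses of its own fold. Hence $\langle v,e'\rangle$ has variance proxy at most $C(1+m^2\sqrt{\ell/n})/n_0\le C/n$. Taylor expansion of $b'$ at $\langle Z_i,\tilde w\rangle$ gives
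$$\|e''\|_\infty\le C\sqrt{\ell/n}\,\|\Delta\|_1+C\ell\Big(\|\Delta\|_{\mathcal I}^2+\sqrt{\ell/n}\,\|\Delta\|_1^2\Big)\le Cm^2\ell^3/n .$$
Finally, $m^3\ell^3=o(\sqrt n)$ by (A4). ∎

Say that a real random matrix $E$ has *level* $\gamma$ if $E=E'+E''$, where $\|E''\|\le\gamma$ and $P(|u^TE'v|>\gamma x)\le2e^{-x^2}$ for all unit $u,v$ and all $x>0$. If $E$ has $k$ columns and $P$ is a fixed orthogonal projection, a union bound over $1/4$-nets gives
$$\|PE\|\le C\gamma\sqrt{\operatorname{rank}P+k+\ell}\tag{S.3}$$
with probability at least $1-2(np)^{-2}$.

**Lemma S.3.** *Let $M$ be a fixed matrix with at most $d$ rows and $2K$ columns. Let $Y_j=M+E_j$, with $E_1,E_2$ independent and of level $\gamma$. Let $R$ project onto the column space of $Y_1$. With probability at least $1-6(np)^{-2}$, we have $\|Y_1\rhd Y_2-RM\|\le C\gamma\sqrt h$, and every unit $v$ with $x=|Mv|\ge C\gamma\sqrt h$ satisfies*
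$$|RMv|\ge c\min\{x,\ x^2/(\gamma\sqrt d)\}.$$

*Proof.* For the first claim, apply (S.3) to $RE_2$ conditionally on $E_1$. For the second, apply it to $E_1$ and to the projection of $E_1$ onto the column space of $M$. This gives
$$|RMv|\ge\frac{\langle Y_1v,Mv\rangle}{|Y_1v|}\ge\frac{x^2/2}{x+C\gamma\sqrt{d+h}}.\qquad∎$$

Let $F$ be the set of features in groups with $A_g\ne0$. Let $\Pi$ be the orthogonal projection onto the column space of $\bar A=[A,DA]$.

**Lemma S.4.** *On the complex symmetric $F\times F$ matrices $V$ with zero diagonal and $\|V-W_{OD}\|<c\sigma^2$, the map $\Psi$ is holomorphic and there is a holomorphic factor $\Phi(V)$, which is real for real $V$. We have $\Psi(W_{OD})=AA^T$ and $\Phi(W_{OD})=A$. In operator norms,*
$$\|\partial\Psi\|\le C,\qquad\|\partial\Phi\|\le C/\sigma,\qquad\|\partial^2\Phi\|\le C/\sigma^3 .$$

*Proof.* We have
$$[D,W_{OD}]=\bar A\begin{pmatrix}0&-I\\I&0\end{pmatrix}\bar A^T .$$
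This matrix is normal, has the same range as $\Pi$, and has $2K$ nonzero singular values, all in $[\sigma^2,2L^2\sigma^2]$.

Let $z_i^T$ be row $i$ of $\bar A$, and let $\bar A_{-i}$ consist of the other rows. The Sherman–Morrison formula and the identity $\Pi AA^T=AA^T$ give
$$1-\Pi_{ii}=\frac1{1+z_i^T(\bar A_{-i}^T\bar A_{-i})^{-1}z_i}\ge\frac1{1+2L^2},\qquad(\Pi W_{OD})_{ii}=(1-\Pi_{ii})(AA^T)_{ii}.\tag{S.4}$$
Hence $\Psi(W_{OD})=AA^T$.

On the stated ball, $I-\Pi(V)$ is the resolvent integral of $[D,V]$ over $|z|=\sigma^2/2$, and the resolvent there has norm at most $4/\sigma^2$. So $\Pi(V)$ is holomorphic and $\|\Pi(V)-\Pi\|\le C\|V-W_{OD}\|/\sigma^2$. By (S.4), $\Psi$ is holomorphic and $\|\Psi(V)-AA^T\|\le C\|V-W_{OD}\|$. The same contour gives both conclusions for $\Psi_K$, which is symmetric of rank $K$.

Put $U=A(A^TA)^{-1/2}$ and $\Phi=\Psi_KU(U^T\Psi_KU)^{-1/2}$. The inverse root is defined by a contour at distance $\sigma^2/2$ from $[\sigma^2,L^2\sigma^2]$. Since $\Psi_K$ has rank $K$, we get $\Phi\Phi^T=\Psi_K$. Also $\Phi(W_{OD})=A$ and $\|\Phi\|\le C\sigma$. Cauchy's estimates on the ball of half the radius finish the proof. ∎

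Any other factor of $V$ equals $\Phi(V)O$ with $O^TO=I$. The matrix $O$ is real when $V$ and the factor are real.

### S.2 Proof of Theorem 5.1: Steps 1–4

Condition (5.1) implies
$$\min\{s,\ s^2\sqrt{n/d}\}\ge\sqrt{C_1}\,\nu .\tag{S.5}$$

**The number of factors.** Lemma S.1 gives $\|[D,\tilde W-W_{OD}]\|=o(n^{-1/3})$, while $\sigma^2\gg n^{-1/6}$. So Step 1 finds $K$, and $\|\tilde U\tilde U^T-\Pi\|=o(1)$.

**Screening noise.** For unit $v$ we can write $\tilde Uv=[D,\tilde W]x$ with $|x|\le2/\sigma^2$. Hence
$$\|\tilde Uv\|_1\le C\sqrt m+C\|\Delta\|_1/\sigma^2\le C\sqrt m .$$
By Lemma S.2 and $d\le m$, the errors in $(V_j\tilde U)_g$ and $\beta_g^{(j)}$ have level $C/\sqrt n$.

**Screening signal.** If $A_g=0$, then $(W_{OD}\tilde U)_g=0$. Otherwise put $x=\|(W_{OD}\Pi)_g\|$ and $z=\max_{i\in g}(AA^T)_{ii}$. By (S.4), $z\le Cx$. Since $AA^T\Pi=AA^T$, we also have $\sigma\|A_g\|\le x+z$. Finally, $\|(W_{OD})_g\|\le2L\sigma\|A_g\|$. Together these give
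$$\|(W_{OD}\tilde U)_g\|\ge(c-o(1))\,\sigma\|A_g\|\ge cs/2 .$$
Apply Lemma S.3 and (S.5) to all groups. Whp every null statistic is at most $C\sqrt{h/n}\le\nu$, and every other statistic is at least $(c\sqrt{C_1}-1)\nu>\nu$. So Step 3 is exact.

**Ranks.** Restrict $V_j$ to the deterministic set $F$, and put $E=V_j-W_{OD}$. By Lemma S.2 and (S.3), $\|E\|\le C\sqrt{(m+\ell)/n}$ whp.

For unit $u,v$, the functional $E\mapsto u^T\partial\Phi(W_{OD})[E]v$ has Euclidean norm at most $C/\sigma$ and involves at most $m^2$ coordinates. The Taylor remainder of $\Phi$ is at most $C(m+\ell)/(n\sigma^3)=o(1/(\sigma\sqrt n))$. Thus the two matrices $\Phi(V_j)-A$ agree whp with independent matrices of level $C/(\sigma\sqrt n)$.

Apply Lemma S.3 with $M=A_g$. Up to a right orthogonal factor common to all $g$, the matrix $A_g^{(1)}\rhd A_g^{(2)}$ is within $C\sqrt{h/n}/\sigma$ of $RA_g$. By (A3) and (S.5), $RA_g$ has rank $r_g$, and its nonzero singular values are at least $c\sqrt{C_1}\,\nu/\sigma$. Since $\sigma/2\le\|A^{(2)}\|\le2L\sigma$, Step 4 retains exactly $r_g$ singular values. Moreover $N_gR=N_g$, so
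$$\sigma_{\min}(N_gA_g)\ge\kappa\sqrt{h/n}\,/\sigma,\qquad\kappa=c\sqrt{C_1}.\tag{S.6}$$

### S.3 Proof of Theorem 5.1: Steps 5 and 6

Condition on folds 0–2 and on the events established above.

**Lemma S.5.** *On an enlarged probability space there is a continuous path $V(t)$, $0\le t\le2$, with $V(0)=W_{OD}$ and with $V(2)=V_c$ whp. On $[0,1]$ it is an affine image of a complex Brownian motion, and it has the following property.*

*Let $\vartheta\le2$ be a random time such that $\min(\vartheta,1)$ is a stopping time of that Brownian motion. Let $H$ be a fixed holomorphic function whose values are matrices with at most $k$ rows and columns. Suppose that along $V([0,\vartheta])$ it is defined and satisfies $\|\partial H[E]\|\le\Lambda\|E\|_F$. Then, with probability at least $1-4e^{-x}$,*
$$\sup_{t\le\vartheta}\|H(V(t))-H(W_{OD})\|\le C\Lambda\sqrt{(k+x)/n}.$$

*Proof.* Let $\mathcal S$ be the set of the $q\le2m^2$ coordinates fitted in Step 5. Use the parameter $z=\mathcal I_{\mathcal{SS}}^{1/2}(w-w^*)_{\mathcal S}$ and the covariates $\xi_i=\mathcal I_{\mathcal{SS}}^{-1/2}Z_{i\mathcal S}$.

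On one fold, the score $\zeta=n_0^{-1}\sum_i\varepsilon_i\xi_i$ has norm $O_P(m/\sqrt n)$. The Hessian at $z=0$ is $I+O_P(m^2/\sqrt n)$, by a second moment bound in Frobenius norm. Also $\max_i|\xi_i|\le Cm\ell$ whp. By (S.1), the Hessian is $I+O_P(m^2\ell/\sqrt n)$ throughout $|z|\le4|\zeta|$. By convexity, the maximum likelihood estimator exists whp and equals
$$\zeta+O_P(m^3\ell/n)=\zeta+o_P(n^{-1/2}).$$

We use the following consequence of [3, Theorem 1]. For i.i.d. centered $U_i\in\mathbb R^q$ with identity covariance, the quadratic Wasserstein distance between $n_0^{-1/2}\sum_iU_i$ and $N(0,I)$ is at most an absolute constant times $q^{1/4}(E|U_1|^4/n_0)^{1/2}$. For $U_i=\varepsilon_i\xi_i$ this is $O(m^{5/2}/\sqrt n)=o(1)$.

We can therefore couple $\sqrt{n_0}\,\zeta$ on folds 3 and 4, up to $o_P(1)$, with independent standard Gaussian vectors $g_3,g_4$. The vector $((1+\mathrm i)g_3+(1-\mathrm i)g_4)/\sqrt2$ has independent standard Gaussian real and imaginary parts. Realize it as $\omega(1)$ for a complex Brownian motion $\omega$. By (A1),
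$$V_c=W_{OD}+\mathcal T\omega(1)+o_P(n^{-1/2})$$
in Frobenius norm, for a deterministic linear map $\mathcal T$ of norm at most $C/\sqrt n$.

Put $V(t)=W_{OD}+\mathcal T\omega(t)$ on $[0,1]$. On $[1,2]$, move linearly to $V_c$ if it is within Frobenius distance $n^{-1/2}$, and otherwise stay still.

Fix complex unit vectors $u,v$. The function $u^TH(W_{OD}+\mathcal T\,\cdot)v$ is holomorphic and hence harmonic. By Itô's formula, the real and imaginary parts of $u^TH(V(t))v$, stopped at $\min(\vartheta,1)$, are continuous martingales with quadratic variation at most $C\Lambda^2/n$. Apply the exponential maximal inequality, with a union bound over $1/4$-nets of at most $9^{4k}$ pairs $(u,v)$. The final segment adds at most $\Lambda/\sqrt n$. ∎

**The projections along the path.** Lemma S.5 with $H(V)=V$ shows that whp the whole path lies in the domain of Lemma S.4. Define
$$H_g(V)=(N_gA_gA_g^TN_g^T)^{-1/2}N_g\Phi(V)_g,\qquad P_g(V)=H_g^T(H_gH_g^T)^{-1}H_g .$$
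At $W_{OD}$, the matrix $H_g$ has real orthonormal rows and $P_g(W_{OD})=P_g$. By (S.6), $\|\partial H_g\|\le C\kappa^{-1}\sqrt{n/h}$. Apply Lemma S.5 to $H_g$ with $x=2\ell$. For large $\kappa$ we get, whp, for all $g$ and along the whole path,
$$\|P_g(V)-P_g\|\le C/\kappa,\qquad\|\partial P_g(V)\|\le\Lambda:=C\kappa^{-1}\sqrt{n/h}.\tag{S.7}$$

Here and below we also stop the path if an earlier bound is about to fail, which whp never happens.

The matrices $\hat P_g$ are simultaneously similar to the $P_g(V_c)$. Algorithm 2 is invariant under simultaneous similarity, so we may assume $\hat P_g=P_g(V_c)$.

**The noiseless run.** With the exact $P_g$, the matrix $Q$ projects onto $\{k:T_k\in\mathcal C\}$, and all counts are correct. The family $\mathcal C$ always contains the support of an unlisted factor. Each move at least halves the rank of $Q$.

When no move is possible, every unlisted factor in $\mathcal C$ lies on the majority side for every $g$. Its support is therefore the set $T$ of line 4. So the run returns the pattern in at most $K$ passes, each with at most $\log_2K$ moves.

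Fix one pass of this deterministic run. Let its moves use $B_1,\dots,B_J$, each of the form $P_g$ or $I-P_g$. Then $Q_j=B_1\cdots B_j$ has rank $k_j\le2^{-j}K$. Define $B_l(V)$ in the same way from $P_g(V)$.

**One move.** Let $E$ have distinct coordinate vectors as columns. For complex symmetric $M$ within a small absolute distance $c_0$ of $EE^T$, put
$$\mathcal V(M)=\mathcal R(M)E\,\big(E^T\mathcal R(M)E\big)^{-1/2},\qquad\Omega(M,M')=\mathcal V(M)^TM'\,\mathcal V(M).$$
The resolvent integral shows that $\mathcal R(M)$ is a symmetric idempotent. It also shows that $\mathcal V$ is holomorphic and bounded by an absolute constant. We have
$$\mathcal V^T\mathcal V=I,\qquad\mathcal V\mathcal V^T=\mathcal R(M),\qquad\mathcal V(EE^T)=E .$$

Differentiating $\mathcal R^2=\mathcal R$ at $EE^T$ gives $E^T(\partial\mathcal R)E=0$. Since $E^T\mathcal V=(E^T\mathcal RE)^{1/2}$, it follows that $E^T\partial\mathcal V=0$ there. If $M'_0$ is a diagonal 0–1 matrix, then $M_0'E=E(E^TM_0'E)$. Hence
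$$\partial\Omega(EE^T,M_0')[\Delta,\Delta']=E^T\Delta'E .$$
Give pairs the maximum of their two operator norms. Cauchy's estimates now show that
$$\|\partial\Omega\|\le1+C\delta\quad\text{within distance }\delta\le c_0/2\text{ of }(EE^T,M_0').\tag{S.8}$$

**A whole pass.** Put $U_0=I_K$. For $0\le j<l\le J$, define recursively
$$M_{jl}(V)=U_j^TB_l(V)U_j,\qquad U_{j+1}=U_j\mathcal V(M_{j,j+1}).$$
At $V=W_{OD}$, each $M_{jl}$ is a diagonal 0–1 matrix $M_{jl}^0$ of size $k_j$. At stage $j$ we choose $E$ with $EE^T=M^0_{j,j+1}$. Then
$$M_{j+1,l}=\Omega(M_{j,j+1},M_{jl}),\qquad U_j^TU_j=I,$$
and $U_jU_j^T$ is the matrix that Algorithm 2 holds after making these $j$ moves.

Put $\delta_j=C_2\kappa^{-1}\sqrt{(k_j+\sqrt h)/h}$, with $C_2$ chosen below. Since $K\le h$,
$$\sum_{j<J}\delta_j\le C_2\kappa^{-1}\Big(\sum_j2^{-j/2}+h^{-1/4}\log_2h\Big)\le CC_2/\kappa .$$

Let $\vartheta$ be the first time at which some $\|M_{jl}(V(t))-M_{jl}^0\|$ reaches $\delta_j$, or $2$ if there is none. Take $\kappa$ large relative to $C_2$. Then all these functions are holomorphic along $V([0,\vartheta])$, and (S.7), (S.8) and the chain rule give
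$$\|\partial M_{jl}\|\le\Lambda\prod_{i<j}(1+C\delta_i)\le2\Lambda .$$

Apply Lemma S.5 with $k=k_j$ and $x=\sqrt h$. For a large $C_2$ depending only on $L$, it gives
$$\sup_{t\le\vartheta}\|M_{jl}(V(t))-M_{jl}^0\|\le\delta_j/2 .$$
The failure probability over all passes and all $j,l$ is at most $4h^3e^{-\sqrt h}\to0$. So whp no boundary is reached, and these bounds hold at $V_c$.

It follows that $\|U_j(V_c)-U_j(W_{OD})\|\le\prod_i(1+C\delta_i)-1\le C/\kappa$. Together with (S.7), this gives
$$\|U_jU_j^T\hat P_gU_jU_j^T-Q_jP_g\|\le C/\kappa<1/2$$
for every $g$ and every stage of every pass. The matrix $Q_jP_g$ is an orthogonal projection, so no eigenvalue has real part $1/2$ along the segment between these two matrices. Every count $n_g$ is therefore correct. By induction the actual run equals the noiseless run. ∎

### S.4 Proof of Theorem 5.2

Put $\alpha=\tau/m$. Then $\alpha\le C$, and the hypothesis reads $m^5\ell=o(\alpha^3\sqrt n)$.

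**The oracle information.** Clearly $\mathcal N\subset\ker\mathcal I_{\mathcal A}$. Let $x=(x_0,x_\beta,H)\in\mathcal N^\perp$, and put $M=AH^T+HA^T$. By orthogonal projection, write $H=AS+H'$ with $S$ skew-symmetric and $A^TH'$ symmetric. Then
$$\|M\|_F^2=2\|AH'^T\|_F^2+2\operatorname{tr}\big((A^TH')^2\big)\ge2\sigma^2\|H'\|_F^2 .$$

Since $H_g(I-P_g)=0$, we have $A_gP_gS(I-P_g)=-H'_g(I-P_g)$. Let $S_1$ keep the entries $S_{kl}$ with $T_k\ne T_l$. By (A3),
$$\|H'\|_F^2\ge\tau^2\sum_{k,l}S_{kl}^2\,|T_k\setminus T_l|\ge\tfrac12\tau^2\|S_1\|_F^2 .$$
As $H$ is orthogonal to $A(S-S_1)$,
$$\|H\|_F\le\|AS_1+H'\|_F\le C(\sigma/\tau)\|H'\|_F\le C\|M\|_F/\tau .$$

The calculation (S.4) gives $\Psi(\mathrm{OD}(A'A'^T))=A'A'^T$ for real $A'$ near $A$. Differentiating gives $M=\partial\Psi[\mathrm{OD}(M)]$. Since $M$ has rank at most $2K$, we get $\|M\|_F\le C\sqrt K\,\|\mathrm{OD}(M)\|_F$. Now (A1), together with (S.2) for the intercept, yields
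$$c\alpha^2|x|^2\le x^T\mathcal I_{\mathcal A}x\le Cm^2|x|^2\qquad(x\in\mathcal N^\perp).\tag{S.9}$$
In particular $\ker\mathcal I_{\mathcal A}=\mathcal N$.

**The starting point.** The hypothesis implies $\sigma\tau\ge\tau^2/L\gg\sqrt{d/n}$. So in Section S.2 the nonzero singular values of $RA_g$ are at least $c\tau$. Write $A^{(2)}=\Phi(V_2)O$. Wedin's inequality gives
$$\|\tilde P_g-O^TP_gO\|\le\delta:=C\sqrt{h/n}/(\sigma\tau).$$

The matrix $\sum_{g\in T}(I-P_g)+\sum_{g\notin T}P_g$ is diagonal with entries $|T\triangle T_k|$. By the Davis–Kahan inequality, $OU_T$ is within $Cm\delta=o(1)$ of an orthonormal basis of its kernel. The starting factors are therefore within Frobenius distance
$$C\sqrt K\Big(\sigma m\delta+\sigma^{-1}\sqrt{(m+\ell)/n}\Big)$$
of the orbit $A\mathcal H$. With Lemma S.1, the whole starting point is whp within $Cm\ell/(\alpha\sqrt n)$ of the orbit of $\theta^*$.

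**The local minimizer.** Let $f$ be $\mathcal L\circ\varphi$ restricted to $\Theta_{\mathcal A}$. The map $\varphi$ is quadratic. So on the unit ball around $\theta^*$, the third derivative of $f$ has norm at most $Cn^{-1}\sum_i|Z_{i\mathcal S}|^3=O_P(m^3)$. Second moment bounds at $\theta^*$ then give, uniformly on this ball,
$$\|\nabla^2f(\theta)-\mathcal I_{\mathcal A}\|=O_P\big(m^3|\theta-\theta^*|+m^2/\sqrt n\big).\tag{S.10}$$

Choose $\rho$ with $m\ell/(\alpha\sqrt n)\ll\rho\ll\alpha^2/m^3$. On the ball of radius $\rho$, the bound (S.10) is $o_P(\alpha^2)$. Hence whp $f$ is strongly convex on the intersection of this ball with $\theta^*+\mathcal N^\perp$. Let $\bar\theta$ be its minimizer there.

We have $\nabla f(\theta^*)\in\mathcal N^\perp$ and $E|(\mathcal I_{\mathcal A}^+)^{1/2}\nabla f(\theta^*)|^2\le Cm^2/n$. The inequality $f(\bar\theta)\le f(\theta^*)$ and (S.9) therefore give
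$$|\bar\theta-\theta^*|=O_P\big(m/(\alpha\sqrt n)\big)=o_P(\rho).$$

The point of any $\mathcal H$-orbit nearest to $\theta^*$ lies in $\theta^*+\mathcal N^\perp$, by its first-order condition. Since $f$ is $\mathcal H$-invariant, $\bar\theta$ minimizes $f$ on the entire ball, and $\nabla f(\bar\theta)=0$. By uniqueness, $\bar\theta$ is also the point of its own orbit nearest to $\theta^*$.

On this orbit, the gradient of the loss in any unselected block has norm at most
$$Cm\|\nabla\mathcal L(\varphi(\bar\theta))\|_\infty\le Cm\big(\sqrt{\ell/n}+m\rho\big)=o(1).$$
The penalty weight $1$ dominates it. So every point of the orbit is a local minimizer of (3.1).

**Gradient descent.** Let $\theta$ be within $\rho/2$ of the orbit of $\bar\theta$. By equivariance, assume that the nearest orbit point is $\bar\theta$, and put $x=\theta-\bar\theta$. Then $x$ is orthogonal to the orbit at $\bar\theta$. Since $\|AS\|_F\ge\sigma\|S\|_F$, the component of $x$ in $\mathcal N$ has norm at most $\rho|x|/\sigma=o(|x|)$. By (S.9) and (S.10),
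$$\langle\nabla f(\theta),x\rangle\ge c\alpha^2|x|^2,\qquad|\nabla f(\theta)|\le Cm^2|x| .$$
Since $m^4/n=o(\alpha^2)$, each step multiplies the squared distance to the orbit by at most $1-c\alpha^2/n$. The step lengths are summable, so the iterates converge to a point of the orbit. Thus $\hat\theta=\bar\theta$ whp. The iteration bound follows from $\alpha^{-2}\le n$.

**Normality.** Expanding $\nabla f(\bar\theta)=0$ with (S.10) gives
$$\mathcal I_{\mathcal A}(\bar\theta-\theta^*)=-\nabla f(\theta^*)+O_P\big(m^5/(\alpha^2n)\big).$$
Put $v_n^2=c_n^T\mathcal I_{\mathcal A}^+c_n$. By (S.9), $|\mathcal I_{\mathcal A}^+c_n|\le Cv_n/\alpha$. Therefore
$$\frac{\sqrt n\,c_n^T(\bar\theta-\theta^*)}{v_n}=\frac1{v_n\sqrt n}\sum_i\varepsilon_i\big\langle Z_i,\partial\varphi(\theta^*)\mathcal I_{\mathcal A}^+c_n\big\rangle+O_P\Big(\frac{m^5}{\alpha^3\sqrt n}\Big).$$
The summands are i.i.d. and centered, with variance $v_n^2$. By (A1) their fourth moments are at most $Cv_n^4$. Lyapunov's theorem completes the proof. ∎

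### S.5 Proof of Theorem 5.3

Put $\tau_0=s_0/\sigma$. By (A2) and (A4), $\tau_0=o(\sigma)$, $ns_0^3\to0$ and $n\tau_0^4\to0$.

**The family.** Choose $g$ uniformly among the inactive groups, of which there are at least $G/2$. Let $u$ have independent uniform entries $\pm d^{-1/2}$ on $g$. Let $v$ have independent uniform entries $\pm k^{-1/2}$ on the $k$ factors that share a support. Both vectors are zero elsewhere. Replace $A$ by $A+\tau_0uv^T$.

Rotate the $k$ factors so that $v$ becomes a coordinate vector. The new parameter then has exactly one additional block, of norm $\tau_0$. Conditions (A2)–(A4) persist with $2L$, $2m$ and $\min(\tau,\tau_0)$. The predictor changes by
$$\delta=2\tau_0(u^TX)(v^TA^TX)+\tau_0^2X^T\mathrm{OD}(uu^T)X,\qquad\|\delta\|_{\psi_1}\le Cs_0 .$$
As in Lemma S.2, $\mathcal I$ changes by a factor $1+o(1)$, so (A1) persists too.

**The second moment.** Put $\psi(\delta)=(b'(\eta^*+\delta)-b'(\eta^*))/b''(\eta^*)$. By (S.1), $|\psi(\delta)-\delta|\le\delta^2e^{|\delta|}$. For two members of the family, the null expectation of the product of their one-observation likelihood ratios is
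$$1+E[b''(\eta^*)\psi(\delta)\psi(\delta')]=1+E[b''(\eta^*)\delta\delta']+O(s_0^3).$$

Condition on the active features. The expectation on the right vanishes if $g\ne g'$. If $g=g'$, it equals $L^2s_0^2\langle u,u'\rangle\,v^TMv'+O(\tau_0^4)$, where
$$M=4(L\sigma)^{-2}E[b''(\eta^*)A^TXX^TA],\qquad\|M\|\le1 .$$
Put $\lambda=L^2ns_0^2$ and $z=v^TMv'$. The chi-square divergence of the uniform mixture from the null satisfies
$$1+\chi^2\le e^{o(1)}\Big(1+\frac2G\,Ee^{\lambda\langle u,u'\rangle z}\Big).$$

By the choice of $s_0$, one of three cases holds.

- If $\lambda\le\frac12\log G$, the expectation is at most $\sqrt G$.
- If $\lambda\le\frac12\sqrt{d\log G}$, averaging over $u$ bounds it by $Ee^{\lambda^2z^2/(2d)}\le G^{1/8}$.
- If $\lambda\le\frac12\sqrt{dk}$, note that $z$ is sub-Gaussian with variance proxy $1/k$ given $v'$. So $Ee^{\lambda^2z^2/(2d)}\le(1-\lambda^2/(dk))^{-1/2}\le2$.

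In each case $\chi^2\to0$, so the total variation distance between the mixture and the null tends to zero. Any pattern estimator defines a test between them, and the two error probabilities of that test sum to at least $1-o(1)$. ∎
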